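# A short proof of Fisher consistency for robust backfitting under symmetric unimodal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boente, Martínez and Salibián-Barrera showed that the functional behind robust backfitting recovers the regression function of an additive model. They assume that the errors are independent of the covariates and have a symmetric unimodal density, strictly decreasing near the origin, and they leave the key inequality to a lemma of Yohai. We give a self-contained proof consisting of one change of variable and a sign check. It covers every continuous $\rho$-function, convex or not, that is not identically zero and has finite expectation at the errors. The theorem is false if either proviso is dropped. The same computation bounds the excess risk from below. For losses with a bounded continuous derivative we also shorten the proof of the first-order conditions and, in the convex case, the proof that the population algorithm does not increase the objective.

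**Keywords:** Additive models; Fisher consistency; Reflection; Robust estimation

## 1 Introduction

Suppose that a response $Y$ and a vector of covariates $\mathbf X=(X_1,\dots,X_d)^{\mathrm T}$ follow the additive model

$$Y=\mu_0+g_0(\mathbf X)+\sigma_0\,\varepsilon,\qquad g_0(\mathbf x)=\sum_{j=1}^d g_{0,j}(x_j),\tag{1}$$

where $\sigma_0>0$, the error $\varepsilon$ is independent of $\mathbf X$, and each $g_{0,j}(X_j)$ has mean zero and finite variance. Such models can be estimated at univariate rates (Stone, 1985) and are often fitted by backfitting (Friedman and Stuetzle, 1981; Buja *et al.*, 1989).

To resist outlying responses, Boente, Martínez and Salibián-Barrera (2017), henceforth BMS, replaced the squared loss underlying backfitting by a robust loss $\rho$. Their Theorem 2.1 states that, for symmetric unimodal errors and under the conditions recalled in Section 2, the expected loss is minimized only at the true regression function. Their proof conditions on $\mathbf X$, splits the covariate space in two, and quotes Lemma 3.1 of Yohai (1987) for the inequality

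$$\mathbb E\rho(\varepsilon-a)>\mathbb E\rho(\varepsilon)\qquad\text{for every constant }a\neq0.\tag{2}$$

The difficulty of the theorem lies in (2). Boente and Martínez (2021) give an analogous theorem for partially linear additive models and bounded losses.

Inequality (2) has a long history. In estimation theory its non-strict form goes back to Sherman (1958); see also Van Trees (1968, Chapter 2). Uniqueness for non-convex losses was studied by Freedman and Diaconis (1982) and Mizera (1994), and Fasano *et al.* (2012) treat asymmetric errors for a narrower class of losses. We know of three ways to prove (2).

- One may differentiate in $a$ and find the sign of the derivative, as in Maronna *et al.* (2019, Theorem 10.2); see Chacón and Fernández Serrano (2024, Theorem 1) for a recent statement with differentiable kernels. This requires regularity that BMS do not assume in their Theorem 2.1.
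- One may write $\rho$ as a mixture of indicators and apply the inequality of Anderson (1955) to each. The case of equality then needs its own analysis.
- One may fix the sign of $a$, cut the line at $a/2$ and reflect one half onto the other. This is the two-point rearrangement, or polarization, of analysis (Baernstein and Taylor, 1976).

The third method is the closest to ours. We also reflect, but we do not cut the line or fix the shift. If $\varepsilon$ has an even density $f_0$, $\rho$ is even and $\mathbb E\rho(\varepsilon)<\infty$, then averaging the excess risk with its mirror image gives, for any random shift $a=a(\mathbf X)$,

$$\mathbb E\rho(\varepsilon-a)-\mathbb E\rho(\varepsilon)=\frac12\,\mathbb E\int_{\mathbb R}\big[\rho(t-a)-\rho(t)\big]\big[f_0(t)-f_0(t-a)\big]\,dt.\tag{3}$$

When $\rho$ increases and $f_0$ decreases with $|t|$, the two brackets never have opposite signs, and the theorem can be read off from (3). The proof uses no auxiliary lemma, derivative, level set, case distinction on the sign of $a$, or partition of the covariate space.

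The reflection is classical, and so is the sign check, which is the two-term rearrangement inequality (Hardy *et al.*, 1952, Chapter X). We claim no priority for either, nor for (3) with a constant shift. The gain over the third method is one of economy: a single estimate gives minimality, uniqueness and a lower bound on the excess risk, directly for the regression problem.

Section 2 states the consistency theorem and the first-order conditions, and Section 2.1 treats the population algorithm. The theorems are numbered as in the preprint version of BMS, and the Appendix contains their proofs.

## 2 The robust functional and its Fisher consistency

Write $\mathcal H_j$ for the space of measurable functions $m_j$ with $\mathbb Em_j(X_j)=0$ and $\mathbb Em_j^2(X_j)<\infty$, and $\mathcal H^{ad}$ for the space of sums $m(\mathbf x)=\sum_{j=1}^dm_j(x_j)$ with $m_j\in\mathcal H_j$. The robust backfitting functional minimizes

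$$\Upsilon(\nu,m)=\mathbb E\,\rho\left(\frac{Y-\nu-m(\mathbf X)}{\sigma_0}\right)\tag{4}$$

over $\mathbb R\times\mathcal H^{ad}$. The following are the assumptions of BMS, with their labels.

**E1** The error has an even density $f_0$ that is non-increasing on $[0,\infty)$ and strictly decreasing on some interval $[0,\delta)$, $\delta>0$.

**R1** The loss $\rho:\mathbb R\to[0,\infty)$ is even, continuous, non-decreasing on $[0,\infty)$ and zero at the origin. Also, $\rho(u)<\rho(v)$ whenever $0\le u<v$ and $\rho(v)<\sup\rho$.

**A1** If $m_j\in\mathcal H_j$ and $\sum_{j=1}^dm_j(X_j)=0$ almost surely, then every $m_j(X_j)$ vanishes almost surely.

**Remark 2.1.** The statement in BMS tacitly requires that $\rho\not\equiv0$ and $\mathbb E\rho(\varepsilon)<\infty$. Neither follows from **E1** and **R1**; for instance, the second fails for Huber's loss with Cauchy errors. We make both explicit. This loses nothing, since the conclusion is false when either fails (Remark 2.2a).

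**Theorem 2.1.** *Let model (1) hold together with **E1** and **R1**, and suppose that $\rho\not\equiv0$ and $\mathbb E\rho(\varepsilon)<\infty$.*

*a) The pair $(\mu_0,g_0)$ minimizes $\Upsilon$ over $\mathbb R\times\mathcal H^{ad}$. Any minimizer $(\nu,m)$ satisfies $\nu=\mu_0$ and $m(\mathbf X)=g_0(\mathbf X)$ almost surely.*

*b) If **A1** also holds, the components of any minimizer satisfy $m_j(X_j)=g_{0,j}(X_j)$ almost surely, for $1\le j\le d$.*

*c) For every $(\nu,m)\in\mathbb R\times\mathcal H^{ad}$ and every $r>0$,*

$$\Upsilon(\nu,m)-\Upsilon(\mu_0,g_0)\ \ge\ c(r)\;\mathbb P\big(|\nu+m(\mathbf X)-\mu_0-g_0(\mathbf X)|\ge3r\sigma_0\big),\tag{5}$$

*where $c(r)=r\,[\rho(2r)-\rho(r)]\,[f_0(r)-f_0(2r)]$ is positive for all sufficiently small $r$.*

Parts a) and b) are the theorem of BMS. Part c) is the step through which we prove them. It also shows that, along any minimizing sequence, $\nu_n+m_n(\mathbf X)$ converges in probability to $\mu_0+g_0(\mathbf X)$.

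The first-order conditions do not depend on model (1).

**Theorem 2.2.** *Let $(\mathbf X^{\mathrm T},Y)^{\mathrm T}$ have any distribution, and let $\rho\ge0$ have a bounded continuous derivative $\psi$. Suppose that $(\mu,g)$ minimizes $\Upsilon$ over $\mathbb R\times\mathcal H^{ad}$ and that $\Upsilon(\mu,g)<\infty$. Then $U=(Y-\mu-g(\mathbf X))/\sigma_0$ satisfies*

$$\mathbb E\psi(U)=0\qquad\text{and}\qquad\mathbb E[\psi(U)\mid X_j]=0\quad\text{almost surely},\quad1\le j\le d.$$

Finiteness is tacit in BMS here as well. If $\Upsilon\equiv\infty$, every pair is a minimizer.

**Remark 2.2.** a) If $\rho\equiv0$, then $\Upsilon\equiv0$. If instead $\mathbb E\rho(\varepsilon)=\infty$, apply Theorem 2.1 to the losses $\min(\rho,k)$, which satisfy **R1**, and let $k\to\infty$. Monotone convergence gives $\Upsilon\equiv\infty$. In neither case is the minimizer unique.

b) For a Lipschitz loss, the moment condition can be removed by a device of Huber (1967), used for additive models by Christmann and Hable (2010). Subtract $\rho(Y/\sigma_0)$ inside the expectation in (4). The new objective is always finite. The proofs of Theorems 2.1 and 2.2 involve only differences of losses, which are now integrable, so both theorems hold for this objective without their finiteness assumptions.

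c) BMS also consider a scale function $\sigma_0(\mathbf X)>0$ and responses missing at random. The latter places a weight $p(\mathbf X)\in[0,1]$ inside the expectation in (4). Our proof carries over with the probability in (5) replaced by $\mathbb E[p(\mathbf X)\mathbb I\{|a|\ge3r\}]$, where $a=(\nu+m(\mathbf X)-\mu_0-g_0(\mathbf X))/\sigma_0(\mathbf X)$. Hence parts a) and b) of Theorem 2.1 remain true if $p(\mathbf X)>0$ almost surely.

### 2.1 The population algorithm

BMS approach the minimization of (4) through the following iteration.

**Algorithm 1.** Start from $\mu^{(0)}\in\mathbb R$ and $g_j^{(0)}\in\mathcal H_j$, $1\le j\le d$. For $\ell=1,2,\dots$, perform three steps.

1. For $j=1,\dots,d$ in turn, form the partial residual
$$R_j^{(\ell)}=Y-\mu^{(\ell-1)}-\sum_{s<j}\widetilde g_s^{(\ell)}(X_s)-\sum_{s>j}g_s^{(\ell-1)}(X_s)$$
and choose $\widetilde g_j^{(\ell)}$ so that $\mathbb E\big[\psi\big((R_j^{(\ell)}-\widetilde g_j^{(\ell)}(X_j))/\sigma_0\big)\mid X_j\big]=0$ almost surely.
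2. Set $g_j^{(\ell)}=\widetilde g_j^{(\ell)}-\mathbb E\widetilde g_j^{(\ell)}(X_j)$ and $g^{(\ell)}(\mathbf x)=\sum_jg_j^{(\ell)}(x_j)$.
3. Choose $\mu^{(\ell)}$ so that $\mathbb E\psi\big((Y-\mu^{(\ell)}-g^{(\ell)}(\mathbf X))/\sigma_0\big)=0$.

Step 2 presupposes that each $\widetilde g_j^{(\ell)}(X_j)$ is integrable, and we regard this as part of the definition of a run. The objective is evaluated at the iterates by formula (4).

**Theorem 2.3.** *Let $\rho\ge0$ be convex and differentiable, with bounded derivative $\psi$. Along any run of Algorithm 1, the sequence $\Upsilon(\mu^{(\ell)},g^{(\ell)})$ is non-increasing. It therefore has a limit, which is finite if the starting value is.*

BMS take $\psi$ strictly increasing, so their losses are covered, as is Huber's. As in their proof, what converges is the value of the objective. We make no claim about the iterates themselves.

## A Appendix: Proofs

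**Proof of Theorem 2.1.** Fix $(\nu,m)$, and put

$$a=\frac{\nu+m(\mathbf X)-\mu_0-g_0(\mathbf X)}{\sigma_0},\qquad\Delta=\Upsilon(\nu,m)-\Upsilon(\mu_0,g_0)=\mathbb E[\rho(\varepsilon-a)-\rho(\varepsilon)].$$

Since $\varepsilon$ is independent of $a$,

$$\Delta=\mathbb E\int_{\mathbb R}[\rho(t-a)-\rho(t)]\,f_0(t)\,dt=\mathbb E\int_{\mathbb R}[\rho(t)-\rho(t-a)]\,f_0(t-a)\,dt.$$

The second equality is the substitution $t\mapsto a-t$, with $\rho$ and $f_0$ even. The negative part of each integrand has total integral at most $\mathbb E\rho(\varepsilon)<\infty$, so we may add the two expressions:

$$2\Delta=\mathbb E\int_{\mathbb R}\big[\rho(t-a)-\rho(t)\big]\big[f_0(t)-f_0(t-a)\big]\,dt.$$

Both brackets are non-negative when $|t|\le|t-a|$, and both are non-positive otherwise. The integrand is thus non-negative, and we may discard everything outside the set where $|t|\le r$ and $|a|\ge3r$. On that set $|t-a|\ge2r$, so

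$$2\Delta\ \ge\ 2r\,[\rho(2r)-\rho(r)]\,[f_0(r)-f_0(2r)]\;\mathbb P(|a|\ge3r),$$

which is (5). For small $r$, continuity gives $\rho(2r)<\sup\rho$, so $c(r)>0$ by **R1** and **E1**. This proves c).

It follows that $\Delta\ge0$ and, letting $r\downarrow0$, that $\Delta=0$ forces $\nu+m(\mathbf X)=\mu_0+g_0(\mathbf X)$ almost surely. Taking expectations gives $\nu=\mu_0$, which proves a). For b), apply **A1** to the functions $m_j-g_{0,j}$. □

**Proof of Theorem 2.2.** Fix $j$ and a Borel set $B\subset\mathbb R$. Adding a multiple of $\mathbb I_B(x_j)$ to $\mu+g$ gives another admissible fit, because the mean of the indicator can be moved into the intercept. Hence

$$s\mapsto\mathbb E\big[\rho\big(U-s\,\mathbb I_B(X_j)\big)-\rho(U)\big]$$

is minimized at $s=0$. As $\psi$ is bounded, we may differentiate under the expectation, obtaining $\mathbb E[\psi(U)\mathbb I_B(X_j)]=0$. Since $B$ is arbitrary, this is the definition of $\mathbb E[\psi(U)\mid X_j]=0$. The choice $B=\mathbb R$ gives $\mathbb E\psi(U)=0$. □

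**Proof of Theorem 2.3.** By convexity, $\rho(U+H)\ge\rho(U)+\psi(U)H$ for any random variables $U$ and $H$. So, for integrable $H$,

$$\mathbb E[\psi(U)H]=0\quad\Longrightarrow\quad\mathbb E\rho(U)\le\mathbb E\rho(U+H).\tag{A.1}$$

Let $U+H$ and $U$ be the standardized residuals before and after an update. For the $j$-th update in Step 1, $H=(\widetilde g_j^{(\ell)}-g_j^{(\ell-1)})(X_j)/\sigma_0$ is an integrable function of $X_j$, and $\mathbb E[\psi(U)\mid X_j]=0$. For Steps 2 and 3, taken together as one update, $H$ is constant and $\mathbb E\psi(U)=0$. In both cases (A.1) applies, so no update increases the expected loss, which is bounded below by zero. □
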